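# Finite-time blow-up for damped hyperelasticity under the global injectivity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider three-dimensional elastodynamics with linear strong damping, for a body whose total volume is kept constant by a pressure acting on its free boundary. Court's optimal control theory for this system assumes small data. We show that global strong solvability fails for every smooth isotropic strain energy of subcubic growth, a class that contains the usual compressible neo-Hookean energy. In a body of revolution whose free boundary meets the axis, we construct initial data in $W^{2,p}$, with $p>3$ close to $3$, for which the unforced solution develops an infinite strain at one boundary point in an arbitrarily short time. The strain grows like $(T^*-t)^{-1}$, while the deformation remains injective and the pressure remains close to a prescribed negative value. If the reference configuration is stress-free, the data can be taken arbitrarily small in $W^{2,3}$. In an arbitrary smooth bounded domain, blow-up can be reached from rest by volume and surface forces in the $L^p$-maximal regularity classes, again with $p$ close to $3$.

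**Keywords:** Nonlinear elastodynamics, Global injectivity condition, Strong damping, Finite-time blow-up, Surface instability.

**AMS classification (2020):** 35B44, 74B20, 74D10, 74H35, 35K61.

## 1. Introduction

When an elastic body encloses an incompressible liquid, as the heart wall encloses blood, the liquid acts on it through a single scalar, the pressure. The resulting force is proportional to the *deformed* area of the wall. In three dimensions it is therefore quadratic in the deformation gradient, and at large strains it may exceed the elastic restoring force. We prove that this effect can destroy a solution in finite time, in spite of viscosity.

### 1.1. The damped system with constant global volume

Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain. Its boundary is the disjoint union of two nonempty closed parts $\Gamma_D$ and $\Gamma_N$. Set $\Phi(u)=\mathrm I+\nabla u$ and $\sigma(\nabla u)=W'(\Phi(u))$, where $W$ is the strain energy, and let $\kappa>0$. Court [8, 9] introduced the following system for a displacement $u$ and a pressure $\mathfrak p=\mathfrak p(t)$:

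$$
\begin{aligned}
\ddot u-\kappa\Delta\dot u-\operatorname{div}\sigma(\nabla u)&=f&&\text{in }\Omega\times(0,T),\\
\kappa\,\partial_n\dot u+\sigma(\nabla u)n+\mathfrak p\operatorname{cof}\Phi(u)\,n&=g&&\text{on }\Gamma_N\times(0,T),\\
\textstyle\int_\Omega\det\Phi(u)&=\textstyle\int_\Omega\det\Phi(u_0)&&\text{in }(0,T),\\
u&=0&&\text{on }\Gamma_D\times(0,T),\\
u(\cdot,0)=u_0,\quad\dot u(\cdot,0)&=\dot u_0&&\text{in }\Omega.
\end{aligned}\tag{1.1}
$$

The third equation is called there the global injectivity condition, and $\mathfrak p$ is its multiplier. By a *strong solution* we mean a solution in the $L^p$-maximal regularity class of [8, 9], with $p>3$ and $\det\Phi(u)>0$. The class is recalled in section 2.1.

Strong solutions are obtained for short times in [8], and for small data in [9, Proposition 3.4]. The second result is the basis of the optimal control of the pressure in [9]. The motivation of that work is large deformations, and it leaves open whether (1.1) is globally solvable without smallness.

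The unconstrained theory suggests a positive answer. Strong damping gives global solutions for large data in one dimension [2, 17], in antiplane shear [13] and for scalar equations in three dimensions [15]. It also does so for systems with Lipschitz stress [19]. See [14] for weak solutions and [16] for small smooth ones. For Ogden's energy $\operatorname{tr}(F^TF-\mathrm I)$, one of the examples in [9], the unconstrained system is even linear. With the constraint, the answer turns out to be negative, already for this energy.

### 1.2. Main results

We assume that $W$ is smooth and isotropic (**A1**) and has subcubic growth (**A2**), as specified in section 2.3. Examples are Ogden's energies $\operatorname{tr}((F^TF)^\gamma-\mathrm I)$ with $\gamma<3/2$, and the compressible neo-Hookean energy

$$
W(F)=\tfrac{\mu_L}2(|F|^2-3)-\mu_L\log\det F+\tfrac{\lambda_L}2(\log\det F)^2.\tag{1.2}
$$

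The first theorem concerns bodies of revolution.

**G.** The sets $\Omega$ and $\Gamma_N$ are invariant under every orthogonal map $O$ with $Oe_3=e_3$. Moreover $0\in\Gamma_N$ and $n(0)=-e_3$.

An example is a spheroidal shell, with the origin at an apex of the cavity. A field $v$ is *axisymmetric* if $v(Ox)=Ov(x)$ for all such $O$. Throughout, $\mathsf D=\operatorname{diag}(1,1,2)$.

**Theorem 1.1.** *Assume **A1**, **A2** and **G**. Let $\mathfrak p_0<0$, $N\ge0$ and $\eta\in(0,1)$. There exist $p>3$ and $u_0,\dot u_0\in W^{2,p}(\Omega)$, smooth in $\overline\Omega\setminus\{0\}$, with $\int_\Omega\det\Phi(u_0)=|\Omega|$ and*

$$
\|u_0\|_{W^{2,3}}\le\eta,\qquad\|\dot u_0\|_{W^{2,3}}\le C(\Omega,\kappa)\,|\sigma(0)+\mathfrak p_0\mathrm I|+\eta,\tag{1.3}
$$

*that have the following property. Let $g=0$, and let $f$ be any axisymmetric force with $\|f\|_{H^1(0,\infty;L^4(\Omega))}\le N$, for instance $f=0$. Then there is $T^*\in(0,\eta)$ such that (1.1) has a unique strong solution on $[0,T]$ for every $T<T^*$. For all $t\in[0,T^*)$:*

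1. *the strain at the origin satisfies*
$$\Big|\frac{|\mathfrak p_0|(T^*-t)}{2\kappa}\,\nabla u(0,t)-\mathsf D\Big|\le\eta;$$
2. *$|\nabla u(x,t)|\le C|x|^{-1/20}$, with $C$ independent of $t$;*
3. *$|\mathfrak p(t)/\mathfrak p_0-1|\le\eta$;*
4. *$\mathrm{Id}+u(\cdot,t)$ is injective on $\overline\Omega$, and $\det\Phi(u)\ge1-\eta$.*

Thus the wall is stretched infinitely at a single point, with no prior self-contact and no visible sign in the pressure. An arbitrarily weak suction suffices. If $\sigma(0)=0$, we may take $\mathfrak p_0$ small, so smallness of the data in the critical space $W^{2,3}$ gives no lower bound on the lifespan. For control problems with these initial data and horizon $T\ge\eta$, no axisymmetric force of norm at most $N$ produces a state on $[0,T]$.

The second theorem needs no symmetry. Its data satisfy the compatibility condition of [9], which corresponds to $\mathfrak p(0)=0$.

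**Theorem 1.2.** *Assume **A1** and **A2**. Let $\Omega$ be any domain as in section 1.1, let $x_*\in\Gamma_N$, and let $T>0$. There exist $p>3$, a time $T^*<T$, and forces $f\in\mathcal F_{p,T}$, $g\in\mathcal G_{p,T}$ with $g(\cdot,0)=\sigma(0)n$, such that the following holds. System (1.1) with $u_0=\dot u_0=0$ has a unique strong solution on $[0,T']$ for every $T'<T^*$. Its pressure is bounded on $[0,T^*)$, and $|\nabla u(x_*,t)|\to\infty$ as $t\to T^*$.*

Hence the smallness assumption in [9, Proposition 3.4] cannot be dropped in any three-dimensional geometry.

Both results have restrictions. The exponent $p$ is close to $3$, and nothing is claimed for $C^\infty$ data. In Theorem 1.1 the initial strain is large in a very small neighborhood of the origin. In Theorem 1.2 the forces act up to the boundary. The Saint Venant–Kirchhoff and Fung energies of [9] grow too fast to be covered.

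Subcubic growth is also the condition behind Ball's cavitating equilibria [3]. Their dynamic counterparts [18] are undamped weak solutions that coexist with a smooth one. Here, in contrast, the unique strong solution of a damped system breaks down.

### 1.3. Methodology

On small scales inertia is negligible, and a strongly damped system behaves like an ordinary differential equation for $\nabla u$ with a singular integral on the right-hand side. This point of view goes back to [2, 17, 19]. For (1.1) the leading term is quadratic and comes from the pressure, so the equation resembles the Constantin–Lax–Majda model [7].

Under suction, a uniformly stretched wall has unstable surface waves, as in Biot's surface instability [5]. Their growth rate is proportional to the tangential stretch $m$ and independent of the wavelength. We superpose such waves over all scales $r$, with amplitudes $\alpha Mr^\alpha$ and $\alpha$ small. The use of a small Hölder exponent and of the variable $\rho=r^\alpha$ is due to Elgindi and Jeong [12] and Elgindi [11]; see also [4].

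In the time variable $s=-\kappa^{-1}\int_0^t\mathfrak p$, the wave at scale $r$ is amplified by $e^U$, where $\partial_sU=m$. In turn, $m$ is the sum of the waves at larger scales. This leads to Liouville's equation

$$-\partial_\rho\partial_sU=Me^U.$$

We do not need a stability analysis around one of its solutions. Even with a relative error in the right-hand side, the equation implies a Riccati relation in the *scale* variable. That relation forces the total self-interaction of each wave to be $O(\alpha)$ for as long as the solution exists, which justifies the reduction up to the blow-up time. The pressure is controlled by a separate energy estimate that does not see the singularity.

Section 2 fixes notation and assumptions. Section 3 contains the local theory and the pressure estimate. Section 4 reduces the system to a half-space and defines the data. The theorems are proved in section 5, and section 6 lists the remaining questions. Two technical proofs and examples of energies are given in the Appendix.

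## 2. Notation and assumptions

### 2.1. General notation and functional spaces

We write $(\cdot,\cdot)$ for the product of $L^2(\Omega)$, $\|\cdot\|_q$ for $L^q$ norms in space, and $|\cdot|$ for Euclidean norms. We set $(\nabla u)_{ij}=\partial_ju_i$, and the divergence acts on rows.

The cofactor map is quadratic, and the third column of $\operatorname{cof}F$ is $Fe_1\times Fe_2$. We have

$$\operatorname{cof}(F+E)=\operatorname{cof}F+\operatorname{cof}'(F)E+\operatorname{cof}E.\tag{2.1}$$

By Piola's identity, the cofactor of a gradient is divergence-free.

Let $\mathcal V=\{v\in H^1(\Omega;\mathbb R^3):v|_{\Gamma_D}=0\}$. For $p>3$ the spaces of [9] are

$$
\begin{aligned}
\mathcal U_{p,T}&=W^{1,p}(0,T;W^{2,p}\cap\mathcal V)\cap W^{2,p}(0,T;L^p),\\
\mathcal P_{p,T}&=W^{\frac12-\frac1{2p},p}(0,T),\qquad\mathcal F_{p,T}=L^p(0,T;L^p),\\
\mathcal G_{p,T}&=W^{\frac12-\frac1{2p},p}(0,T;L^p(\Gamma_N))\cap L^p(0,T;W^{1-\frac1p,p}(\Gamma_N)).
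\end{aligned}
$$

A strong solution belongs to $\mathcal U_{p,T}\times\mathcal P_{p,T}$ and has $\det\Phi(u)>0$ on $\overline\Omega\times[0,T]$. Elements of $\mathcal P_{p,T}$ are continuous and are multipliers of $\mathcal G_{p,T}$. We use the following trace theorem [10]: if $v\in L^p(0,T;W^{2,p})\cap W^{1,p}(0,T;L^p)$, then $\nabla v|_{\Gamma_N}\in\mathcal G_{p,T}$ and $v\in C([0,T];W^{2-2/p,p})$.

### 2.2. Geometric setting

We always choose coordinates with $0\in\Gamma_N$ and $n(0)=-e_3$. Let $\mathbb H=\{x_3>0\}$ and $\mathbb H_r=\{x\in\mathbb H:|x|<r\}$. For a small fixed $R<1$, a map

$$\Psi(x)=(x_1,x_2,x_3+\gamma(x_1,x_2)),\qquad\gamma(0)=0,\quad\nabla\gamma(0)=0,$$

sends $\overline{\mathbb H_R}$ onto a neighborhood of $0$ in $\overline\Omega$, and its flat part into $\Gamma_N$. Both $\nabla\Psi$ and $P=(\nabla\Psi)^{-T}$ equal $\mathrm I+O(|x|)$. For a matrix field $S$ we have

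$$\operatorname{div}\big((S\circ\Psi)P\big)=(\operatorname{div}S)\circ\Psi,\tag{2.2}$$

and $Pe_3$ is parallel to $n\circ\Psi$ on $\{x_3=0\}$.

Fix a smooth radial cutoff $\chi$, supported in $\{|x|<R\}$ and equal to $1$ for $|x|\le R/2$. Fix also a smooth $\varphi\in\mathcal V$ that vanishes on $\Psi(\mathbb H_R)$ and satisfies $\int_\Omega\operatorname{div}\varphi=1$. Under **G**, the function $\gamma$ is radial and we take $\varphi$ axisymmetric.

### 2.3. Assumptions on the strain energy

Let $\mathcal K=\{F:|F|\ge1,\ |F|^3\le8\det F\}$.

**A1.** $W$ is smooth on $\{\det F>0\}$, and $W(OFO^T)=W(F)$ for all orthogonal $O$.

**A2.** There is $\theta\in[0,1)$ such that $|W^{(j)}(F)|\le C|F|^{2+\theta-j}$ for $F\in\mathcal K$ and $j=1,2,3$.

No convexity is assumed, and $W$ may blow up as $\det F\to0$. The matrices $F=\mathrm I+\lambda\mathsf D$ with $\lambda\ge0$ satisfy $|F|\ge\sqrt3$ and $|F|^3\le3\sqrt6\det F$. Since $3\sqrt6<8$, there is $\varepsilon_0>0$ such that

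$$\lambda\ge0,\quad|F-\mathrm I-\lambda\mathsf D|\le\varepsilon_0(1+\lambda)\quad\Longrightarrow\quad F\in\mathcal K.\tag{2.3}$$

### 2.4. Elliptic estimates

Let $z\in\mathcal V$ solve

$$(\nabla z,\nabla\psi)=(S,\nabla\psi)+(\mathsf f,\psi)\qquad\text{for all }\psi\in\mathcal V.\tag{2.4}$$

Since $\Gamma_D$ and $\Gamma_N$ do not meet, the classical $L^q$ theory [1, 20] gives, for $2\le q\le6$,

$$\|z\|_{W^{1,q}}\le C(\|S\|_q+\|\mathsf f\|_2),\qquad\|z\|_{W^{2,q}}\le C(\|S\|_{W^{1,q}}+\|\mathsf f\|_q).\tag{2.5}$$

The field $x_iz$ solves (2.4) with data $x_iS+z\otimes e_i$ and $x_i\mathsf f+Se_i-\partial_iz$. Hence

$$\|z\|_{W^{1,q}}+\big\||x|\nabla^2z\big\|_q\le C\big(\|S\|_q+\big\||x|\nabla S\big\|_q+\|\mathsf f\|_q\big).\tag{2.6}$$

We denote by $\|z\|_*$ the left-hand side of (2.6) for $q=4$. By Morrey's inequality,

$$|z(x)|+|x||\nabla z(x)|\le C\|z\|_*.\tag{2.7}$$

From now on $3<p\le10/3$. We set $X=\{z\in W^{2,p}\cap\mathcal V:\|z\|_*<\infty\}$, with the sum of the two norms.

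## 3. Wellposedness results

Write $v=\dot u$, $\Sigma=\sigma(\nabla u)$ and $B=\operatorname{cof}\Phi(u)$. By Piola's identity, system (1.1) with $g=0$ reads

$$(\dot v,\psi)+(\kappa\nabla v+\Sigma+\mathfrak pB,\nabla\psi)=(f,\psi)\quad(\psi\in\mathcal V),\qquad(B,\nabla v)=0.\tag{3.1}$$

The local theory of [8] assumes $u_0=0$, so we need a version that allows large initial strains.

### 3.1. A linear system with a moving constraint

We first regard $\Sigma$ and $B$ as given, and set

$$b=(B,\nabla\varphi),\qquad c=(\dot B,\nabla v)/b,\qquad a=\dot v+c\varphi.$$

The corrected acceleration $a$ satisfies $(B,\nabla a)=0$. Testing the differentiated equation with $a$ therefore eliminates $\dot{\mathfrak p}$.

We call $(v_0,\mathfrak p_0)\in\mathcal V\times\mathbb R$ *compatible* if (3.1) holds at $t=0$ with $(\dot v,v,\mathfrak p)=(v_1,v_0,\mathfrak p_0)$ for some $v_1\in L^2$. We then denote by $K$ an upper bound for

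$$\|v_1\|_2+\|\nabla v_0\|_2+\|\Sigma(0)\|_2+\|B(0)\|_2+\|\dot B(0)\|_2+\|f\|_{H^1(0,\infty;L^4)}.$$

**Lemma 3.1.** *Assume that $b\ge1/2$, that $\|\dot\Sigma\|_{L^\infty(0,T;L^2)}+\|\ddot B\|_{L^2(0,T;L^2)}\le K'$, and that $(v_0,\mathfrak p_0)$ is compatible. If $T\le T(K,K')$, then (3.1) has a unique solution with $v(0)=v_0$ and*

$$\|\dot v\|_{L^\infty(L^2)}+\|\dot v\|_{L^2(\mathcal V)}+\|v\|_{L^\infty(\mathcal V)}+\|\mathfrak p\|_{L^\infty}\le C(K).\tag{3.2}$$

*On any time interval, a solution for which these norms are finite satisfies*

$$\tfrac12\tfrac{d}{dt}\|a\|_2^2+\kappa\|\nabla a\|_2^2=(\dot f+\dot c\varphi,a)+(\kappa c\nabla\varphi-\dot\Sigma-\mathfrak p\dot B,\nabla a).\tag{3.3}$$

### 3.2. Local existence for the state system

We call a solution of (1.1) *regular* on $[0,T]$ if

$$u\in H^1(0,T;X),\qquad\ddot u\in L^\infty(0,T;L^2)\cap L^2(0,T;\mathcal V),\qquad\mathfrak p\in L^\infty(0,T),$$

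and if $\det\Phi(u)>0$ and $b>1/2$ on $[0,T]$.

**Proposition 3.2.** *Let $g=0$. Let $u_0\in X$ satisfy $\min\det\Phi(u_0)>0$ and $b(0)\ge3/4$, and let $(\dot u_0,\mathfrak p_0)$ be compatible. Then (1.1) has a regular solution satisfying (3.2) on an interval whose length depends only on $p$, $K$, and bounds for $\|u_0\|_X$ and $1/\min\det\Phi(u_0)$. A regular solution with these data is strong, and $\mathfrak p(0)=\mathfrak p_0$.*

*For arbitrary $f$ and $g$, a regular solution coincides with every strong solution that has the same data.*

Lemma 3.1 and Proposition 3.2 are proved in section A.1.

### 3.3. An estimate for the pressure

The next result does not require $\nabla u$ to be uniformly bounded. Its hypothesis is that, on $[0,T]$,

$$
\begin{gathered}
|\sigma(\nabla u)|\le\Lambda(1+|\nabla u|)^2,\qquad|\sigma'(\nabla u)|\le\Lambda(1+|\nabla u|)^\theta,\\
\|\nabla u\|_{12}+\big\||x|(1+|\nabla u|)\nabla^2u\big\|_4\le\Lambda,\qquad\Lambda^{-1}\le-\mathfrak p\le\Lambda.
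\end{gathered}\tag{3.4}
$$

Put $A(t)=1+\|\ddot u(t)\|_4$. Under (3.4), estimate (2.6) applied to (3.1) gives

$$\|\dot u\|_*\le C(K,\Lambda)\,A.\tag{3.5}$$

**Proposition 3.3.** *Consider a regular solution on $[0,T]$, with data as in Proposition 3.2, that satisfies (3.4). There are $T_1$ and $C$, depending on the solution only through $K$ and $\Lambda$ and independent of $p$, such that if $T\le T_1$ then*

$$\|\ddot u\|_{L^\infty(L^2)}+\|\ddot u\|_{L^2(\mathcal V)}+\|\nabla\dot u\|_{L^\infty(L^6)}\le C,\qquad|\mathfrak p(t)-\mathfrak p_0|\le Ct^{1/4}.\tag{3.6}$$

*Proof.* Let $Y=1+\|a\|_2^2+\|\nabla v\|_2^2$. By (2.5) and Hölder's inequality,

$$\|\nabla v\|_6\le C(1+\|\dot v\|_2),\qquad\|\dot\Sigma\|_2+\|\dot B\|_2\le C\|\nabla v\|_3\le C\|\nabla v\|_2^{1/2}(1+\|\dot v\|_2)^{1/2}.$$

Thus $|c|\le C\|\nabla v\|_2^{3/2}(1+\|\dot v\|_2)^{1/2}$. Since $\dot v=a-c\varphi$, it follows that $\|\dot v\|_2\le CY^{3/2}$. It also follows that $Y(0^+)\le C$, because (3.2) holds near $t=0$.

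From $\ddot B=\operatorname{cof}'(\Phi(u))\nabla\dot v+2\operatorname{cof}\nabla v$ we get

$$|(\ddot B,\nabla v)|\le C\|\nabla\dot v\|_2\|\nabla v\|_6+C\|\nabla v\|_6^3.$$

We insert this in

$$b\,\dot c=(\ddot B,\nabla v)+(\dot B,\nabla\dot v)-c\,(\dot B,\nabla\varphi),\tag{3.7}$$

and find that $|\dot c|$ is bounded by $C(1+\|\nabla a\|_2)$ times a fixed power of $Y$. Identity (3.3) and Young's inequality then give $\dot Y+\kappa\|\nabla a\|_2^2\le CY^k$ for an absolute constant $k$. This proves the first estimate for small $T_1$.

For the second, let $\varphi_\delta=(1-\operatorname{dist}(\cdot,\Gamma_N)/\delta)_+\,\varphi$. Then $\|\varphi_\delta\|_2\le C\delta^{1/2}$ and $\|\nabla\varphi_\delta\|_2\le C\delta^{-1/2}$. Moreover $(B,\nabla\varphi_\delta)=b$ by Piola's identity. Test (3.1) with $\varphi_\delta$ at times $t$ and $0$, and subtract. The first estimate gives

$$|\mathfrak p(t)b(t)-\mathfrak p_0b(0)|\le C\delta^{1/2}+C\delta^{-1/2}t^{1/2}.$$

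Since $|b(t)-b(0)|\le Ct$, the choice $\delta=t^{1/2}$ ends the proof. ∎

## 4. Reduction to a half-space

For a matrix field $S$ on $\mathbb H$ and $r>0$, let $\langle S\rangle_r$ be its mean over $\mathbb H_r$. We measure its oscillation at scale $r$ by

$$[S]_r=r^{-3/4}\big\|\min(|x|,r)\,\nabla S\big\|_{L^4(\mathbb H)}.$$

We have $r\partial_r\langle S\rangle_r=\langle x\cdot\nabla S\rangle_r$, and

$$[S]_r\le r^{1/4}\|\nabla S\|_4,\qquad|\langle x\cdot\nabla S\rangle_r|+\sup_{|x|=r}|S(x)-\langle S\rangle_r|\le C[S]_r.\tag{4.1}$$

By scaling it suffices to check the last bound for $r=1$. It then follows from $\|\nabla S\|_{L^1(\mathbb H_1)}\le C[S]_1$, Poincaré's inequality on $\mathbb H_1$, and Morrey's inequality on $\mathbb H_1\setminus\mathbb H_{1/2}$.

### 4.1. The linearized pressure operator

Let $\mathcal Q$ be the orthogonal projection of $L^2(\mathbb H;\mathbb R^{3\times3})$ onto gradient fields. For a gradient field $G\in H^1(\mathbb H)$, define $\mathcal LG=\mathcal Q(\operatorname{cof}'(\mathrm I)G)$.

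**Lemma 4.1.** *The projection $\mathcal Q$ is bounded on $H^1(\mathbb H)$. Let $S,G\in H^1(\mathbb H)$, where $G$ is a gradient. With constants independent of $r$:*

1. *$[\mathcal QS]_r\le C[S]_r$ and $\|\nabla\mathcal QS\|_4\le C\|\nabla S\|_4$.*
2. *If $Se_3=0$ on $\partial\mathbb H$, then $\|\nabla\mathcal QS\|_4\le C\|\operatorname{div}S\|_4$.*
3. *If $F=\operatorname{diag}(m,m,m_3)$ is constant, then $\mathcal Q(\operatorname{cof}'(F)G)=m\mathcal LG$.*
4. *$[e^{\tau\mathcal L}G]_r\le Ce^\tau[G]_r$ for $\tau\ge0$.*
5. *If $G=\nabla(\partial_1\psi,\partial_2\psi,-\partial_3\psi)$ with $\psi$ harmonic, then $\mathcal LG=G$.*

*Proof.* Extend the first two columns of $S$ evenly and the third oddly, and call the result $S^e$. Then $\mathcal QS$ is the restriction of $\nabla\Delta^{-1}\operatorname{div}S^e$. Riesz transforms are bounded on $L^4$ with any Muckenhoupt $A_4$ weight [6]. The weight $\min(|x|^4,r^4)$ is the minimum of two such weights, so it is one as well. By scaling, its $A_4$ constant does not depend on $r$.

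The derivatives $\partial_1$ and $\partial_2$ commute with $\mathcal Q$. The derivative $\partial_3\mathcal QS$ is then recovered from $\operatorname{curl}\mathcal QS=0$ and $\operatorname{div}\mathcal QS=\operatorname{div}S$. This proves the $H^1$ bound and (1). If $Se_3=0$ on $\partial\mathbb H$, then $\operatorname{div}S^e$ is the even extension of $\operatorname{div}S$, which gives (2).

Let $G=\nabla w$. The field $\operatorname{cof}'(F)G$ is divergence-free, and its third column is $m$ times

$$\partial_1w\times e_2+e_1\times\partial_2w=(-\partial_1w_3,\,-\partial_2w_3,\,\partial_1w_1+\partial_2w_2).\tag{4.2}$$

So (2), applied to $\operatorname{cof}'(F)G-m\operatorname{cof}'(\mathrm I)G$, gives (3).

We also see that $\mathcal LG=\nabla z$, where $z$ is harmonic and $\partial_3z$ equals (4.2) on $\partial\mathbb H$. Assertion (5) follows by substitution. The tangential Fourier transforms of the traces are related by

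$$\hat z=\begin{pmatrix}0&i\nu\\-i\nu^T&0\end{pmatrix}\hat w,\qquad\nu=\xi/|\xi|\in\mathbb R^2.$$

This matrix equals its cube, so $\mathcal L^3=\mathcal L$. Therefore $e^{\tau\mathcal L}=\mathrm{Id}+(\sinh\tau)\mathcal L+(\cosh\tau-1)\mathcal L^2$, and (4) follows from (1). ∎

### 4.2. Transformation of the system

For a regular solution with $g=0$ and $\mathfrak p<0$, set

$$s=-\frac1\kappa\int_0^t\mathfrak p,\qquad G=\nabla(\chi\,u\circ\Psi),\qquad\hat\Sigma=\chi\,\sigma(\nabla u)\circ\Psi,$$

where $G$ and $\hat\Sigma$ are extended by zero to $\mathbb H$. We use $s$ or $t$ as the time variable, as convenient.

**Lemma 4.2.** *Under (3.4) we have*

$$\partial_sG=\mathcal Q\big(\operatorname{cof}(\mathrm I+G)-\mathrm I\big)+\mathcal R,\qquad[\mathcal R]_r\le C(1+\|G\|_\infty)^\theta[G]_r+Cr^{1/4}A,\tag{4.3}$$

*with $C=C(K,\Lambda)$.*

*Proof.* Let $z=\partial_su=-\kappa\dot u/\mathfrak p$, so that $\|z\|_*\le CA$ by (3.5). By (1.1), the field $S=\nabla z-B-\mathfrak p^{-1}\Sigma$ satisfies $\operatorname{div}S=\mathfrak p^{-1}(f-\ddot u)$, and $Sn=0$ on $\Gamma_N$. Put

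$$S_1=\chi\,(S\circ\Psi)P,\qquad S_2=\partial_sG-\operatorname{cof}(\mathrm I+G)+\mathrm I-\mathfrak p^{-1}\hat\Sigma.$$

Then $\mathcal R=\mathcal QS_1+\mathcal Q(S_2-S_1)+\mathfrak p^{-1}\mathcal Q\hat\Sigma$. By (2.2) and Lemma 4.1(2), $\|\nabla\mathcal QS_1\|_4\le CA$.

On $\mathbb H_{R/2}$, with $H=\nabla u\circ\Psi$, we have

$$S_2-S_1=\mathrm I+(\nabla z\circ\Psi)(\nabla\Psi-P)-\big(\operatorname{cof}(\mathrm I+H\nabla\Psi)-\operatorname{cof}(\mathrm I+H)P\big)-\mathfrak p^{-1}\sigma(H)(\mathrm I-P).$$

Since $\nabla\Psi$ and $P$ equal $\mathrm I+O(|x|)$, the gradient of this field is bounded by the composition with $\Psi$ of

$$C\big(|x||\nabla^2z|+|\nabla z|+|x|(1+|\nabla u|)|\nabla^2u|+(1+|\nabla u|)^2\big).$$

On $\mathbb H_R\setminus\mathbb H_{R/2}$, the $W^{2,4}$ norms of $u\circ\Psi$ and $z\circ\Psi$ are at most $C$ and $CA$. Hence $\|\nabla(S_2-S_1)\|_4\le CA$.

Finally, $|\nabla H|\le C(|\nabla G|+|G|)$ on $\mathbb H_{R/2}$. So $|\nabla\hat\Sigma|$ is bounded by $C(1+|G|)^\theta|\nabla G|$ plus a function of $L^4$ norm at most $C$. Lemma 4.1(1) and (4.1) complete the proof. ∎

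### 4.3. The initial data

We now assume **G** and fix $\mathfrak p_0$ and $N$. For small $\alpha>0$ let

$$M=\alpha^{-1/4},\qquad p=3+\alpha.$$

From here on, the constants $C$ and $O(\cdot)$ depend only on $\Omega$, $\kappa$, $W$, $\mathfrak p_0$ and $N$. Define on $\mathbb H$

$$k(x)=\frac{(x_1,\,x_2,\,-1-x_3)}{|x+e_3|^3},\qquad w_*(x)=\alpha M\int_0^1\ell^\alpha k(x/\ell)\,d\ell,\qquad G_*=\nabla w_*.$$

**Lemma 4.3.** *We have $G_*\in H^1(\mathbb H)$, $\mathcal LG_*=G_*$ and $|w_*|\le C\alpha M$. Moreover, for $0<r\le1$,*

$$|\nabla G_*|\le C\alpha M\min(|x|^{\alpha-1},|x|^{-4}),\qquad[G_*]_r\le C\alpha Mr^\alpha,\tag{4.4}$$

$$G_*(x)=M(1-|x|^\alpha)\mathsf D+O(\alpha M)\quad\text{for }|x|\le1,\tag{4.5}$$

$$-\langle x\cdot\nabla G_*\rangle_r=\alpha Mr^\alpha\big(\mathsf D+O(\alpha+r^{1/2})\big).\tag{4.6}$$

*Proof.* The field $\nabla k$ has the form of Lemma 4.1(5), with $\psi=-|x+e_3|^{-1}$, and this form is preserved by dilation and superposition. We have $\nabla k(0)=\mathsf D$ and $|\nabla^jk|\le C_j(1+|x|)^{-2-j}$. Integration in $\ell$ gives the first assertions and (4.4). Splitting the integral for $G_*$ at $\ell=|x|$ gives (4.5).

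Let $\bar k(\tau)=\langle\nabla k\rangle_\tau$. Then $|\bar k'(\tau)|\le C(1+\tau)^{-3}$ and $\int_0^\infty\bar k'=-\mathsf D$. The substitution $\tau=r/\ell$ gives

$$r\partial_r\langle G_*\rangle_r=\alpha Mr^\alpha\int_r^\infty\tau^{-\alpha}\bar k'(\tau)\,d\tau,$$

and (4.6) follows. ∎

**The displacement.** We set

$$u_0=(\chi w_*)\circ\Psi^{-1}+c_0\varphi.$$

By (4.5), the gradient of the first term is bounded by $C\alpha M(1+|\log|x||)$. So this term changes the total volume by $O(\alpha M)$. The second term has disjoint support and changes the volume by $c_0+O(c_0^2)$. We choose $c_0=O(\alpha M)$ so that $\int_\Omega\det\Phi(u_0)=|\Omega|$.

Since $p(1-\alpha)<3$, we have $u_0\in X$. By (4.5) and (2.3), $\Phi(u_0)$ takes values in $\mathcal K$. Since $G(0)=\nabla(\chi^2w_*)$, Lemma 4.3 gives

$$\|u_0\|_*\le C\alpha M,\qquad\|u_0\|_{W^{2,3}}\le C\alpha^{2/3}M,\qquad[G(0)-G_*]_r\le C\alpha Mr^{1/4}.\tag{4.7}$$

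**The velocity.** Let $S_0=\Sigma(0)+\mathfrak p_0B(0)$. By **A2**, $\|\nabla S_0\|_3\le CM\|\nabla^2u_0\|_3\le C\alpha^{1/6}$. Hence $S_0\to\sigma(0)+\mathfrak p_0\mathrm I$ in $W^{1,3}$ as $\alpha\to0$.

Let $z_0$ solve (2.4) with data $(B(0),0)$. It converges in $\mathcal V$ to the solution with data $(\mathrm I,0)$, which is nonzero because $(\mathrm I,\nabla\varphi)=1$. Define $\kappa\dot u_0\in X$ as the solution of (2.4) with data

$$(-S_0,\ \lambda_0z_0),\qquad\lambda_0=(S_0,\nabla z_0)/\|z_0\|_2^2.$$

Testing with $z_0$ gives $(B(0),\nabla\dot u_0)=(\nabla z_0,\nabla\dot u_0)=0$. Thus $(\dot u_0,\mathfrak p_0)$ is compatible, with $v_1=f(0)-\lambda_0z_0$.

By (2.5), the bounds (1.3) hold for small $\alpha$, and $K\le C$. The data do not depend on $f$. They are axisymmetric, and they are smooth away from $0$ by elliptic regularity.

## 5. Blow-up

Let $(u,\mathfrak p)$ be the regular solution with these data, on its maximal interval $[0,T^*)$. By uniqueness and **A1** it is axisymmetric. Its mean deformation gradient at scale $r$ therefore has the form

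$$\bar F(s,r)=\mathrm I+\langle G(s)\rangle_r=\operatorname{diag}(m,m,m_3).$$

It extends continuously to $r=0$, because $G$ is continuous. Define

$$U(s,r)=\int_0^sm(s',r)\,ds',\qquad h_0(r)=\alpha Mr^\alpha+r^{1/20},\qquad h(s,r)=e^{U(s,r)}h_0(r).$$

The slowly varying majorant $h$ plays the role of a frequency envelope [21].

We fix a small $\varepsilon>0$, and then take $\alpha$ small in terms of $\varepsilon$. The constants $C$ depend on neither. The bootstrap hypotheses on an interval $[0,T]\subset[0,T^*)$ are

$$|\mathfrak p/\mathfrak p_0-1|\le\varepsilon,\qquad\|u\|_*\le\varepsilon,\qquad s\le1,\tag{5.1}$$

$$\big[G(s)-e^{U(s,r)}G_*\big]_r\le\varepsilon\,h(s,r)\qquad\text{for all }0<r\le1.\tag{5.2}$$

In (5.2), the factor $e^{U(s,r)}$ is a constant with respect to $x$.

### 5.1. The mean deformation gradient

**Lemma 5.1.** *Assume (5.1) and (5.2). Then the following hold on $[0,T]$, for $0<r\le1$.*

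1. *$\bar F=\mathrm I+(m-1)\mathsf D+O(\varepsilon m)$, and $1-C\varepsilon\le m(s,r)\le m(s,0)$.*
2. *There is a function $\mu(s)\ge M/3$, defined independently of $T$, with*
$$m(s,0)=(2+O(\varepsilon))\mu,\qquad\mu'=(1+O(\varepsilon))\mu^2.$$
3. *We have*
$$s+\int_0^sh(s',r)\,ds'\le\frac CM,\qquad\int_0^sm(s',0)^\theta ds'\le CM^{\theta-1},\qquad|r\partial_r\log h|\le\frac1{10}.$$
4. *$[G]_r\le C\min(h,\varepsilon m)$, and $m+h\le Cr^{-1/20}$.*

*Proof.* By (5.2), (4.1), (4.4) and (4.6),

$$[G]_r\le Ce^U(\alpha Mr^\alpha+\varepsilon r^{1/20})\le Ch,\qquad-r\partial_r\bar F=\alpha Mr^\alpha e^U\mathsf D+O(\varepsilon h).\tag{5.3}$$

Let $r_0=\alpha^{20}$ and $\rho_0=r_0^\alpha$. Note that $M(1-\rho_0)\to0$ as $\alpha\to0$.

*Step 1: the scales $r_0\le r\le1$.* By (5.1), $\bar F(s,1)=\mathrm I+O(\varepsilon)$. Suppose that $|m-1|\le1$ for all times and all scales in $[r,1]$. Then $e^U\le e^2$ there, and integrating (5.3) gives

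$$|\bar F(s,r)-\mathrm I|\le C\varepsilon+CM(1-\rho_0)\le C\varepsilon.$$

By continuity in $r$, this bound holds on all of $[r_0,1]$. On that range we also have $h\le C$ and $[G]_r\le C\varepsilon$.

*Step 2: the Riccati relation.* For $r\le r_0$ we have $r^{1/20}\le\alpha Mr^\alpha$. We regard all quantities as functions of $\rho=r^\alpha\in[0,\rho_0]$. Then $h\le2\alpha M\rho e^U$, and (5.3) becomes

$$-\partial_\rho\bar F=Me^U(\mathsf D+O(\varepsilon)).\tag{5.4}$$

In particular $m$ decreases in $\rho$, and $\partial_\rho\bar F=(\mathsf D+O(\varepsilon))\partial_\rho m$. With Step 1, this gives the expansion of $\bar F$ and the lower bound in (1).

Let $\Theta(s,\rho)=\int_0^se^Uds'$ and $\Theta_0=\Theta(s,0)$. Integrating the first diagonal entry of (5.4) in time gives

$$-\partial_\rho U=(1+O(\varepsilon))M\Theta.$$

Multiply by $e^U=\partial_s\Theta$ and integrate in time again:

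$$-\partial_\rho\Theta=(1+O(\varepsilon))\tfrac M2\Theta^2.$$

For $s>0$ this says that $\partial_\rho(1/\Theta)=(1+O(\varepsilon))M/2$. Integrating this relation from $\rho=0$, and then the relation for $U$, we obtain

$$\Theta=\frac{(1+O(\varepsilon))\,\Theta_0}{1+M\rho\Theta_0/2},\qquad e^{U(s,\rho)}=e^{U(s,0)}\big(1+M\rho\Theta_0/2\big)^{-2+O(\varepsilon)}.\tag{5.5}$$

However large $\Theta_0$ may be, it follows that

$$M\rho\,\Theta\le3,\qquad0\le-\rho\,\partial_\rho U\le3.\tag{5.6}$$

*Step 3: the origin.* Let $Z=1+M\rho_0\Theta_0/2$ and $\mu=Z'/Z=M\rho_0e^{U(s,0)}/(2Z)$. Uniformly in $Z\ge1$,

$$\int_1^Z\zeta^{-2+O(\varepsilon)}d\zeta=(1+O(\varepsilon))(1-1/Z).$$

So (5.4) and (5.5) give

$$m(s,0)=m(s,\rho_0)+(1+O(\varepsilon))\frac{M\rho_0e^{U(s,0)}}Z=1+O(\varepsilon)+(2+O(\varepsilon))\mu.$$

Since $Z''=m(s,0)Z'$, we have $\mu'=\mu\,(m(s,0)-\mu)>0$. Hence $\mu\ge\mu(0)=M\rho_0/2\ge M/3\ge1/\varepsilon$. This proves (2), and the upper bound in (1). Using $\mu$ as the variable of integration, we get

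$$s\le C\int_{M/3}^\infty\mu^{-2}d\mu\le\frac CM,\qquad\int_0^sm(s',0)^\theta ds'\le C\int_{M/3}^\infty\mu^{\theta-2}d\mu\le CM^{\theta-1}.$$

This is where the subcubic growth, $\theta<1$, is needed.

*Step 4: the remaining bounds.* By (5.6), $\int_0^sh\le6\alpha$ for $r\le r_0$. For $r\ge r_0$ we have $\int_0^sh\le Cs$. Thus $\int_0^sh\le C/M$ on all scales. By (5.3), $|r\partial_rU|\le C/M$ as well, which completes (3).

Next, (5.6) gives $e^U\le Cr^{-3\alpha}$, so $h\le Cr^{-3\alpha}$. Since $|r\partial_rm|\le Ch$, we get $m+h\le Cr^{-1/20}$.

It remains to show that $[G]_r\le C\varepsilon m$ for $r\le r_0$. If $\rho\le\rho_0/2$, then (5.4) and (5.6) give

$$m\ge\frac M2\int_\rho^{2\rho}e^U\ge\frac M{16}\rho e^{U(s,\rho)},$$

so $h\le32\alpha m$. If $\rho_0/2\le\rho\le\rho_0$, then $h\le C\alpha M$. In both cases $h\le\varepsilon m$, and (5.3) concludes. ∎

**Corollary 5.2.** *Assume (5.1) and (5.2). Then (3.4) holds with $\Lambda\le C$, estimate (3.6) holds, and $b\ge3/4$. At every point,*

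$$|\nabla u|\le C|x|^{-1/20},\qquad\Phi(u)=\mathrm I+\lambda\mathsf D+O(\varepsilon(1+\lambda))\quad\text{for some }\lambda\ge0.\tag{5.7}$$

*Proof.* By (4.1) and Lemma 5.1,

$$G(s,x)=(m-1)\mathsf D+O(\varepsilon m),\qquad m=m(s,|x|).\tag{5.8}$$

By (2.7), $\nabla u\circ\Psi=G+O(\varepsilon)$ on $\mathbb H_{R/2}$, and $\nabla u=O(\varepsilon)$ outside $\Psi(\mathbb H_{R/2})$. This gives (5.7) and $b\ge3/4$. By (2.3), $\Phi(u)\in\mathcal K$, so **A2** gives the first line of (3.4).

Let $r_j=2^{-j}$ and $\mathcal A_j=\mathbb H_{r_j}\setminus\mathbb H_{r_{j+1}}$ for $j\ge0$. Then

$$\big\||x|(1+|G|)\nabla G\big\|_{L^4(\mathcal A_j)}\le Cr_j^{3/4-1/20}[G]_{r_j}\le Cr_j^{3/4-1/10}.$$

Summing over $j$, and using (5.1) and (5.7), we obtain the second line of (3.4). Finally $T\le C/M$, so Proposition 3.3 applies. ∎

### 5.2. Closing the bootstrap

**Proposition 5.3.** *Estimates (5.1) and (5.2) hold on all of $[0,T^*)$. In particular $T^*\le C/M$.*

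*Proof. Step 1: improvement of (5.1).* Assume (5.1) and (5.2) on $[0,T]$. Then $s+T\le C/M$. By (3.6),

$$|\mathfrak p-\mathfrak p_0|\le CM^{-1/4},\qquad\int_0^TA\,dt\le CM^{-1/2}.$$

By (3.5) and (4.7), $\|u\|_*\le C\alpha M+CM^{-1/2}$. All these quantities tend to $0$ with $\alpha$.

*Step 2: freezing one scale.* Fix $r\in(0,1]$ and put

$$E=\mathrm I+G-\bar F(s,r),\qquad S=\operatorname{cof}(\mathrm I+G)-\mathrm I-\operatorname{cof}'(\bar F(s,r))G.$$

By Lemmas 4.1(3) and 4.2,

$$\partial_sG=m(s,r)\mathcal LG+\mathcal QS+\mathcal R.\tag{5.9}$$

By (2.1), $\nabla S=\nabla\operatorname{cof}E$. Hence $|\nabla S|\le C|E||\nabla G|$.

Let $q_j=\max(r_j/r,\,r/r_j)$. By Lemma 5.1(3), $h(s,r')\le Cq_j^{1/10}h(s,r)$ for $r'\in[r_{j+1},r_j]$. Using (4.1), and integrating $|r\partial_r\bar F|\le Ch$ between $r$ and $|x|$, we find

$$|E|\le Cq_j^{1/10}h(s,r)\quad\text{on }\mathcal A_j.$$

The definition of the seminorms gives

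$$r^{-3/4}\|\min(|x|,r)\nabla G\|_{L^4(\mathcal A_j)}\le Cq_j^{-1/4}[G]_{r_j}\le Cq_j^{-1/4+1/10}h(s,r).$$

The sum $\sum_jq_j^{-1/20}$ is bounded independently of $r$, and $G$ vanishes outside $\mathbb H_1$. Therefore $[S]_r\le Ch(s,r)^2$. Together with (4.3) and (5.8), this gives

$$[\mathcal QS+\mathcal R]_r\le C\big(h+m(s,0)^\theta\big)h+Cr^{1/4}A.$$

*Step 3: improvement of (5.2).* The propagator of the linear part of (5.9) is $e^{(U(s,r)-U(s',r))\mathcal L}$, and $e^{U\mathcal L}G_*=e^UG_*$. Duhamel's formula, Lemma 4.1(4) and (4.7) yield

$$
\begin{aligned}
e^{-U}\big[G-e^UG_*\big]_r&\le C\alpha Mr^{1/4}+Ch_0(r)\int_0^s\big(h+m(s',0)^\theta\big)ds'+Cr^{1/4}\int_0^sA\,ds'\\
&\le C\big(\alpha M+M^{\theta-1}+M^{-1/2}\big)h_0(r).
\end{aligned}
$$

For small $\alpha$, both (5.1) and (5.2) therefore hold with their right-hand sides halved. This is also true at $t=0$, by (4.7).

*Step 4: continuity.* It remains to check that $\sup_{0<r\le1}[G-e^UG_*]_r/h$ is finite and continuous in time. Consider a compact interval $[0,T]\subset[0,T^*)$ on which $\mathfrak p<0$. Let $C'$ denote constants that may depend on the solution and on $T$, but not on $r$.

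On this interval (3.4) holds for some $\Lambda$, and $G$ is bounded. So (4.3) gives

$$[\partial_sG]_r\le C'([G]_r+r^{1/4}A).$$

By Gronwall's lemma, $[G]_r\le C'r^\alpha$, and hence $[\partial_sG]_r\le C'r^\alpha A$. We also have $[G_*]_r\le C'r^\alpha$, $|\partial_sU|\le C'$ and $h\ge r^\alpha/C'$. The quotients are therefore bounded and equicontinuous in time. The continuity argument is complete. ∎

### 5.3. Proof of Theorem 1.1

We first show that $\mu\to\infty$ as $t\to T^*$. Otherwise, by (5.7) and (5.8), $\Phi(u)$ stays in a compact subset of $\mathcal K$. Estimates (2.5) and (2.6) then give

$$\|\dot u\|_X\le C'(\|u\|_X+A),$$

so $u$ is bounded in $X$ on $[0,T^*)$. By (3.6) and Corollary 5.2, Proposition 3.2 can be applied at almost every time $t_0<T^*$, with an existence time independent of $t_0$. This contradicts the maximality of $T^*$.

Let $s^*$ be the limit of $s$ as $t\to T^*$. Integrating Lemma 5.1(2) and using (5.1), we get

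$$\frac1\mu=(1+O(\varepsilon))(s^*-s)=(1+O(\varepsilon))\frac{|\mathfrak p_0|}\kappa(T^*-t).$$

Moreover $\nabla u(0,t)=\bar F(s,0)-\mathrm I=2\mu(\mathsf D+O(\varepsilon))$. If $\varepsilon$ is small compared with $\eta$, this proves assertion (1). Assertions (2) and (3), and the bound on the determinant, follow from (5.1) and (5.7). For small $\alpha$ we have $T^*\le C/M<\eta$.

It remains to prove that $y=\mathrm{Id}+u(\cdot,t)$ is injective. Fix $R'\le R/2$ such that $|\nabla\Psi-\mathrm I|\le1/4$ on $\mathbb H_{R'}$. By (5.8), the matrix $\nabla(y\circ\Psi)=\nabla\Psi+G$ has a positive definite symmetric part on the convex set $\overline{\mathbb H_{R'}}$. So $y$ is injective on $\Psi(\overline{\mathbb H_{R'}})$.

Suppose that $y(x)=y(\bar x)$. Then $|x-\bar x|\le C\varepsilon$ by (2.7). If one of the two points lies in $\Psi(\overline{\mathbb H_{R'/2}})$, both lie in $\Psi(\overline{\mathbb H_{R'}})$, and they coincide. Otherwise they are joined in $\overline\Omega$ by a path of length at most $C|x-\bar x|$ that avoids $\Psi(\overline{\mathbb H_{R'/4}})$. Along this path $|\nabla u|\le C\varepsilon$, by (2.7). Hence $|x-\bar x|\le C\varepsilon|x-\bar x|$, and again $x=\bar x$. ∎

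### 5.4. Proof of Theorem 1.2

We transplant the singularity from a spherical shell. Denote the given domain by $\tilde\Omega$. By **A1** we may assume that $x_*=0$ and $n(0)=-e_3$. Let $\tilde\Psi$, $\tilde P$ and $\tilde\varphi$ be as in section 2.2.

Let $\Omega$ be a spherical shell satisfying **G**, with the same $R$ and $\chi$. Let $(u,\mathfrak p)$ be the solution constructed above, with $f=0$, $\mathfrak p_0=-1$ and $T^*<T/2$.

*Step 1: definition of the solution.* For $-T/2\le t\le0$ set

$$u=\zeta_0(t)u_0+\zeta_1(t)\dot u_0,\qquad\mathfrak p=-\zeta_0(t).$$

Here $\zeta_0$ and $\zeta_1$ are smooth and vanish near $-T/2$. Near $0$ they equal $1$ and $t$, respectively. We take $0\le\zeta_0\le1$, and $\sup|\zeta_1|$ so small that (5.7) and $\|u\|_*\le2\varepsilon$ hold for these times too.

On $\tilde\Omega$ define

$$w=(\chi\,u\circ\Psi)\circ\tilde\Psi^{-1},\qquad\tilde u=w+\tilde c(t)\tilde\varphi.$$

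As in section 4.3, we choose $\tilde c=O(\varepsilon)$ so that the total volume equals $|\tilde\Omega|$. Then $\tilde c$ is a smooth function of $V(t)=\int_{\tilde\Omega}\det\Phi(w)$. We have

$$\ddot V=\int_{\tilde\Gamma_N}\ddot w\cdot\operatorname{cof}\Phi(w)\,n+\int_{\tilde\Omega}\big(\operatorname{cof}'(\Phi(w))\nabla\dot w\big):\nabla\dot w.$$

By (5.7), (3.6) and the trace inequality,

$$|\ddot V|\le C'\big(1+\|\ddot u\|_2^{1/2}\|\ddot u\|_{H^1}^{1/2}\big).$$

Hence $\tilde c\in W^{2,4}(-T/2,T^*)$.

By (2.7), $\Phi(\tilde u)\circ\tilde\Psi=\Phi(u)\circ\Psi+O(\varepsilon)$ on $\mathbb H_{R/2}$. By (2.3), the segment between these two matrices lies in $\mathcal K$. Elsewhere $\Phi(\tilde u)=\mathrm I+O(\varepsilon)$.

Define $f$ and $g$ as the left-hand sides of the first two equations of (1.1), evaluated at $(\tilde u,\mathfrak p)$. This pair is then a regular and strong solution on $[-T/2,T']$ for every $T'<T^*$. It starts from rest, with $g=\sigma(0)n$ at the initial time. Also $\nabla\tilde u(0,t)=\nabla u(0,t)$.

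*Step 2: the forces remain admissible up to $T^*$.* All function spaces in this step are taken on $(0,T^*)$. By (3.6) and interpolation, $\ddot u\in L^p(L^p)$. By (2.6) with $q=p$,

$$x_i\dot u\in L^p(W^{2,p})\cap W^{1,p}(L^p),\qquad i=1,2,3.\tag{5.10}$$

Since $\varphi$ vanishes near the origin, formula (A.1) below shows that $\mathfrak p\in\mathcal P_{p,T^*}$. Thus $f$ and $g$ have the required regularity away from the origin.

Let $\mathsf S=\kappa\nabla\dot u+\Sigma+\mathfrak pB$, and define $\tilde{\mathsf S}$ in the same way from $\tilde u$. On $\mathbb H_{R/2}$,

$$(\tilde{\mathsf S}\circ\tilde\Psi)\tilde P-(\mathsf S\circ\Psi)P=\kappa\dot G(\tilde P^T\tilde P-P^TP)+E_1+\mathfrak pE_2.\tag{5.11}$$

Here $E_1=\sigma(G\tilde P^T)\tilde P-\sigma(GP^T)P$, and $E_2$ is the same expression with $\operatorname{cof}(\mathrm I+\cdot)$ in place of $\sigma$. Since $\tilde P-P=O(|x|)$, assumption **A2** gives

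$$|E_j|+|\nabla E_j|\le C(1+|G|)^2+C|x|(1+|G|)|\nabla G|,\qquad|\dot E_j|\le C(1+|G|)|\dot G|.$$

By (3.4) and (3.6), the right-hand sides belong to $L^\infty(L^4)$. Hence $E_j\in W^{1,p}(\mathbb H_{R/2}\times(0,T^*))$, and its trace has the regularity of $\mathcal G_{p,T^*}$.

The smooth matrix $\tilde P^T\tilde P-P^TP$ vanishes at $0$. So the first term on the right of (5.11) is a combination of the fields $x_i\dot G$ with smooth coefficients, and it is controlled by (5.10).

Therefore (5.11) has its divergence in $L^p(L^p)$, and its trace has the regularity of $\mathcal G_{p,T^*}$. Recall that $\operatorname{div}\mathsf S=\ddot u$ and $\mathsf Sn=0$. By (2.2), the divergence of (5.11) is $-f\circ\tilde\Psi$. On $\{x_3=0\}$, its third column is a smooth nonvanishing multiple of $g\circ\tilde\Psi$. This proves the regularity of $f$ and $g$ up to $T^*$.

We finally extend $f$ and $g$ beyond $T^*$ within their classes, and shift time by $T/2$. Uniqueness follows from Proposition 3.2. ∎

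## 6. Conclusion

For isotropic materials of subcubic growth, the constant-volume constraint prevents global strong solvability of the damped system in three dimensions. The breakdown occurs with a bounded pressure and an injective deformation. A large-data control theory in the class of [9] therefore cannot exclude it by constraints on these two features alone.

Three questions remain open: whether smooth data can blow up, whether the unforced singularity survives perturbations without symmetry, and whether supercubic growth of the energy restores global regularity.

## A. Appendix

### A.1. Proofs of intermediate results

**Proof of Lemma 3.1.** Uniqueness follows by testing the equation for a difference of solutions with that difference.

For existence we use Galerkin subspaces of $\mathcal V$ that contain $v_0$ and $\varphi$. On each of them the functional $(B,\nabla\cdot)$ is nonzero. The differentiated constraint thus determines $\mathfrak p$ as an affine function of $v$, with coefficients in $H^1(0,T)$. The resulting linear differential equation has a solution $v\in H^2(0,T)$. Differentiating (3.1) and testing with $a$ gives (3.3).

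At $t=0$, test both the Galerkin equation and the compatibility relation with $a(0)$. This gives $(\dot v(0)-v_1,a(0))=0$, so $\|a(0)\|_2\le C(K)$.

Let $Y=1+\|a\|_2^2+\|\nabla v\|_2^2$, and let $C'$ depend on $K$ and $K'$. The definition of $c$, the test function $\varphi$, and (3.7) give

$$|c|+|\mathfrak p|\le C'Y^{1/2},\qquad|\dot c|\le C'\big((1+\|\ddot B\|_2)Y^{1/2}+\|\nabla a\|_2\big).$$

Hence

$$\dot Y+\kappa\|\nabla a\|_2^2\le C'(1+\|\ddot B\|_2+\|\dot f\|_2)Y.$$

The coefficient of $Y$ has integral at most $C'T^{1/2}$. For small $T$, the quantities $Y$, $\int\|\nabla a\|_2^2$, $\|\Sigma\|_2$, $\|B\|_2$ and $\|\dot B\|_2$ are therefore bounded in terms of $K$ alone. This gives (3.2), and we pass to the weak limit.

To prove (3.3) for a given solution, let $\partial^\delta$ be the forward difference quotient in time. Apply it to (3.1), and test with

$$\partial^\delta v+\frac{(\partial^\delta B,\nabla v)}{b(t+\delta)}\,\varphi.$$

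The gradient of this field is orthogonal to $B(t+\delta)$, so $\partial^\delta\mathfrak p$ disappears. The coefficient of $\varphi$ converges to $c$ locally in $H^1(0,T)$, because $v\in H^1(\mathcal V)$ and $B\in H^2(L^2)$. Letting $\delta\to0$ gives (3.3) in the sense of distributions. ∎

**Proof of Proposition 3.2.** *Existence.* Let $\mathcal B$ be the set of $\bar v\in L^2(0,T;X)\cap H^1(0,T;\mathcal V)$ with

$$\bar v(0)=\dot u_0,\qquad\|\dot{\bar v}\|_{L^2(\mathcal V)}\le C(K),\qquad\|\bar v\|_{L^2(X)}\le L.$$

Put $\bar u=u_0+\int_0^t\bar v$, so that $\|\bar u-u_0\|_X\le LT^{1/2}$. Define $\Sigma$ and $B$ from $\bar u$. We have $\nabla\bar v\in L^\infty(L^2)\cap L^2(L^\infty)$ and

$$\ddot B=\operatorname{cof}'(\Phi(\bar u))\nabla\dot{\bar v}+2\operatorname{cof}\nabla\bar v.$$

So for small $T$, Lemma 3.1 applies and produces a solution $v$. By (2.5), (2.6) and (3.2), $\|v\|_{L^2(X)}$ is bounded by a constant independent of $L$. We take this constant as $L$. Then $\bar v\mapsto v$ maps $\mathcal B$ into itself. The same estimates with $\Sigma$ and $B$ frozen at $t=0$ show that $\mathcal B$ is nonempty.

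The set $\mathcal B$ is convex, weakly compact and weakly metrizable. Weak convergence of $\bar v$ implies convergence of $\bar u$ in $C([0,T];C^1(\overline\Omega))$. By uniqueness in Lemma 3.1, the map is weakly continuous. The Schauder–Tychonoff theorem gives a fixed point.

*Regularity.* For a regular solution, $\ddot u\in L^\infty(L^2)\cap L^2(L^6)\subset L^{10/3}(L^{10/3})$. So $u\in\mathcal U_{p,T}$ by (2.5). The boundary condition gives

$$\mathfrak p\,b=-\int_{\Gamma_N}(\kappa\,\partial_n\dot u+\Sigma n)\cdot\varphi.\tag{A.1}$$

By the trace theorem, $\mathfrak p\in\mathcal P_{p,T}$, and (A.1) holds at $t=0$. Compatibility then gives $\mathfrak p(0)=\mathfrak p_0$.

*Uniqueness.* Let $(u,\mathfrak p)$ be regular and $(\bar u,\bar{\mathfrak p})$ strong, with the same data. By continuity it suffices to argue on an interval where $\bar b\ge1/4$. Set

$$w=\bar u-u,\qquad d=(\bar B-B,\nabla\dot u)/\bar b,\qquad z=\dot w+d\varphi.$$

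Then $(\bar B,\nabla z)=0$. With constants depending on the two solutions,

$$|d|+\|\bar\Sigma-\Sigma\|_2+\|\bar B-B\|_2\le C\|\nabla w\|_2,\qquad|\dot d|\le C\|\nabla z\|_2+C\omega\|\nabla w\|_2,$$

where $\omega=1+\|\nabla\ddot u\|_2+\|\nabla\dot u\|_\infty\in L^2(0,T)$. Test the difference of the two equations with $z$. The term containing $\bar{\mathfrak p}-\mathfrak p$ vanishes, and we obtain

$$\tfrac d{dt}\big(\|z\|_2^2+\|\nabla w\|_2^2\big)\le C\omega\big(\|z\|_2^2+\|\nabla w\|_2^2\big).$$

Hence $w=0$. Testing with $\varphi$ then gives $\bar{\mathfrak p}=\mathfrak p$. ∎

### A.2. Examples of strain energies

The set $\mathcal K\cap\{|F|=1\}$ is compact in $\{\det F>0\}$. Hence every smooth energy that is positively homogeneous of degree less than $3$ satisfies **A2**. Up to constants and finite sums, this covers:

- Ogden's energies $\operatorname{tr}((F^TF)^\gamma-\mathrm I)$ with $\gamma<3/2$;
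- the polyconvex, stress-free energies $\frac{\mu_L}2|F|^2+\frac{\mu_L}\beta(\det F)^{-\beta}$ with $\mu_L,\beta>0$;
- all smooth isotropic functions of the isochoric part $(\det F)^{-1/3}F$.

On $\mathcal K$, the derivatives of order $j\ge1$ of $\log\det F$ and $(\log\det F)^2$ are $O((1+\log|F|)|F|^{-j})$. These terms may therefore be added, which covers (1.2).
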